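# Limits to Estimating Dependent Tail Value-at-Risk under Non-Smooth Copulas: Generic Failure of Root-$m$ Limit Laws and a Sharp Bias Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependent Tail Value-at-Risk (DTVaR) is the mean of a target loss given that this loss and an associated loss each lie between two of their quantiles. A root-$m$ central limit theorem for its empirical estimators, where $m$ is the sample size, has been stated without any smoothness condition on the copula. We show that no estimator can satisfy such a theorem. Our model has positive contraction parameters, levels of at least $0.8$, marginal densities comparable to Pareto densities, and copula densities within a fixed $\eta\in(0,1)$ of one. For every estimator, the laws at which it has a root-$m$ limit distribution form a meagre set in the sense of Baire. So do the laws at which a given confidence interval has length $O_P(m^{-1/2})$ and positive limiting coverage. We also find the exact cost of reducing bias in this model. Let $B_m\to\infty$ and $B_m\le m$. Outside a meagre set, a mean squared error of order $B_m/m$ forces an absolute bias of at least $(\pi/2-o(1))L/\sqrt{m\log B_m}$ along a subsequence, where $L$ is explicit. A rank-based estimator attains this order at every law in the model, with a constant arbitrarily close to $\pi/2$.

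**Keywords:** Dependent TVaR (DTVaR); confidence interval; bias–variance trade-off; non-smooth copula; lower bound

## 1. Introduction

The empirical Tail Value-at-Risk (TVaR) is asymptotically normal under weak conditions on the loss; see Brazauskas et al. (2008) and, for optimal finite-sample results, Bartl and Eckstein (2024). Jadhav et al. (2013) truncated TVaR at a second quantile, whereas Brahim et al. (2018) conditioned on an associated loss; see also Pu et al. (2024). Josaphat and Syuhada (2021) combined the two ideas in the Dependent TVaR (DTVaR).

Syuhada et al. (2022) introduced two nonparametric estimators of DTVaR, together with the Dependent Conditional Tail Variance (DCTV). Their Theorem 3 asserts that the estimation error, multiplied by $\sqrt m$, converges to a centered normal law with variance DCTV. It assumes continuity of the target distribution and, in the proof, a finite second moment. From it they derive confidence intervals, which they use to test for under- and overestimation.

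That theorem imposes no smoothness on the copula. In contrast, Gaussian limits for the empirical copula are proved under continuity of its partial derivatives (Fermanian et al. 2004; Segers 2012). It is therefore natural to ask whether another estimator, variance or limit law would give a theorem valid for all copulas.

The closest general results do not settle this question. Van der Vaart (1991) and Hirano and Porter (2012) exclude regular or locally asymptotically unbiased estimators of non-differentiable functionals. These requirements concern laws that move with the sample size. At fixed laws, root-$m$ inference can survive non-differentiability (Luedtke and van der Laan 2016; Fang and Santos 2019). As for bias, Doss and Sethuraman (1989) showed that removing it makes the variance diverge when no unbiased estimator exists, and Derumigny and Schmidt-Hieber (2023) gave general trade-off inequalities.

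In this paper, we answer the question negatively at fixed laws, with no regularity requirement on the estimator. We then determine the trade-off between bias and mean squared error, including its constant. Both results hold in the model of Section 2, whose copulas can be uniformly as close to independence as we wish.

Several of our tools are borrowed. Baire category was used in statistics by Freedman (1965). The treatment of non-smooth functionals by best approximation is due to Lepski et al. (1999) and Cai and Low (2011). We also use the derivative bounds of Bhattacharyya (1946), the inversion of Gaussian smoothing (Stefanski 1989), and a classical extremal function (Vaaler 1985).

Section 2 describes the model, and Section 3 constructs the unfavorable copulas. Section 4 treats confidence intervals and limit laws. Section 5 treats bias, and Section 6 concludes. Appendix A contains the proofs.

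## 2. The Dependent Tail Value-at-Risk and the Model

Throughout, we fix levels $\alpha,\delta\in[4/5,1)$ and contraction parameters $a,d>0$. Put $\alpha_1=\alpha+(1-\alpha)^{1+a}$ and $\delta_1=\delta+(1-\delta)^{1+d}$. For a target loss $X$ and an associated loss $Y$ with joint law $P$, write $U=F_X(X)$, $V=F_Y(Y)$ and $Q=F_X^{-1}$. Define
$$D=\{\alpha<U\le\alpha_1,\ \delta<V\le\delta_1\},\qquad p=P(D),\qquad \theta(P)=E[X\mid D].\tag{1}$$
For continuous margins, $\theta(P)$ is $\mathrm{DTVaR}^{(\delta,d)}_{(\alpha,a)}(X|Y)$, and $\mathrm{DCTV}(P)=\mathrm{Var}(X\mid D)$.

Fix $\eta\in(0,1)$ and two Pareto densities $f_i(x)=\gamma_i\beta_i^{\gamma_i}(x+\beta_i)^{-\gamma_i-1}$, $x>0$, with arbitrary positive parameters. Let $\mathcal P$ be the class of laws with a density $f$ on $(0,\infty)^2$ such that:

1. the functions $\log(f_X/f_1)$ and $\log(f_Y/f_2)$ are essentially bounded;
2. the copula density $c$ satisfies $|c-1|\le\eta$ almost everywhere.

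This class contains the Pareto model with a Farlie–Gumbel–Morgenstern (FGM) copula used by Syuhada et al. (2022), whenever the copula parameter is at most $\eta$ in absolute value.

We give $\mathcal P$ the metric
$$\|f-\tilde f\|_1+\|\log(f_X/\tilde f_X)\|_\infty+\|\log(f_Y/\tilde f_Y)\|_\infty .$$
It is complete, because the inequality $|f-f_Xf_Y|\le\eta f_Xf_Y$ passes to limits. A set is *meagre* if it is a countable union of nowhere dense sets. A statement holds at *generic* $P$ if it fails only on a meagre set. By Baire's theorem, it then holds on a dense set.

Mixing $f$ with $f_Xf_Y$ shows that every ball in $\mathcal P$ contains a law $P^\circ$ whose copula density satisfies
$$|c^\circ-1|\le\lambda\eta\quad\text{for some }\lambda<1.\tag{2}$$
We may always increase $\lambda$ toward one.

Put $(\tau_1,\tau_2,\tau_3,\tau_4)=(\alpha,\alpha_1,\delta,\delta_1)$ and $\sigma_j=\sqrt{\tau_j(1-\tau_j)}$. Our bounds involve $L(P)=\sum_{j=1}^4L_j(P)$, where
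$$L_j(P)=\frac{\eta\sigma_j}{p}\times\begin{cases}(\delta_1-\delta)\,|Q(\tau_j)-\theta|,&j=1,2,\\[2pt] \int_\alpha^{\alpha_1}|Q(u)-\theta|\,du,&j=3,4.\end{cases}\tag{3}$$
In $\mathcal P$, quantile functions are locally Lipschitz, and they converge locally uniformly when the laws converge. Hence $\theta$, $p$, DCTV and the $L_j$ are continuous on $\mathcal P$. They are also positive.

All statistics are based on $m$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and may use independent randomization.

## 3. Unfavorable Copulas

Sample quantiles miss the four edges of $D$ by amounts of order $m^{-1/2}$. The following *edge functions* describe the copula on this scale:
$$\Gamma_j(t)=\frac{(-1)^j\sigma_j}{p}\times\begin{cases}\int_\delta^{\delta_1}(Q(\tau_j)-\theta)\{c(\tau_j+\sigma_jt/\sqrt m,\,v)-1\}\,dv,&j=1,2,\\[2pt] \int_\alpha^{\alpha_1}(Q(u)-\theta)\{c(u,\,\tau_j+\sigma_jt/\sqrt m)-1\}\,du,&j=3,4.\end{cases}\tag{4}$$
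Clearly $|\Gamma_j|\le L_j$ almost everywhere.

Put $W_1=W_2=U$ and $W_3=W_4=V$. Let $Z_j=\{\mathbf 1(W_j>\tau_j)-(1-\tau_j)\}/\sigma_j$, and let $R$ be the correlation matrix of $Z=(Z_1,\dots,Z_4)^\top$. The first lemma shows that arbitrary Lipschitz patterns can be placed along the edges.

**Lemma 1.** *Let $P^\circ\in\mathcal P$ satisfy (2). There is $\ell\in\mathbb R^4$, depending only on $P^\circ$, with the following property. For all large $m$ and all 1-Lipschitz functions $\psi_1,\dots,\psi_4$ on $\mathbb R$, there is $P_0\in\mathcal P$ with the margins of $P^\circ$ such that:*

*(i) Its copula density satisfies $|c_0-1|\le\lambda\eta+O(m^{-1/3})$ and $\|c_0-c^\circ\|_1=O(m^{-1/3})$.*

*(ii) Its edge functions satisfy $\Gamma_j(t)=\lambda L_j(P^\circ)\psi_j'(t)+O(m^{-1/3})$ for almost all $|t|\le m^{1/6}$.*

*(iii) Let $dP_h=(1+m^{-1/2}h^\top R^{-1}Z)\,dP_0$, with $Z$ and $R$ computed under $P_0$. For $|h|\le(\log m)^2$,*
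$$\sqrt m\{\theta(P_h)-\theta(P_0)\}=\ell^\top h+\lambda\sum_{j=1}^4L_j(P^\circ)\{\psi_j(h_j)-\psi_j(0)\}+O(m^{-1/4}).\tag{5}$$
*The implied constants do not depend on $t$, $h$ or the $\psi_j$.*

**Remark 1.** Multiplying the density of $P_0$ by a factor that is uniformly $1+o(1)$ changes both marginal densities by such a factor. By (i), the resulting laws eventually lie in $\mathcal P$ and tend to $P^\circ$. This applies, uniformly in $h$, to the laws $P_h$.

The errors at the four edges are correlated. The next lemma will imply that their contributions to the least possible bias nevertheless add up. Call $k\in\mathbb Z^4$ *odd* if $k_1+k_2+k_3+k_4$ is odd.

**Lemma 2.** *The smallest eigenvalue of $R$ is bounded away from zero on $\mathcal P$. Moreover, $k^\top Rk\ge1$ for every $P\in\mathcal P$ and every odd $k$.*

## 4. Confidence Intervals and Limit Laws for DTVaR

**Theorem 1.** *Let $C_m$ be any sequence of closed bounded intervals computed from the sample, with lengths $|C_m|$. The set of $P\in\mathcal P$ at which*
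$$|C_m|=O_P(m^{-1/2})\quad\text{and}\quad P\{\theta(P)\in C_m\}\text{ converges to a positive limit}$$
*is meagre.*

**Corollary 1.** *Let $T_m$ and $\hat s_m>0$ be any statistics. The set of $P\in\mathcal P$ at which $\hat s_m=O_P(m^{-1/2})$ and $(T_m-\theta(P))/\hat s_m$ converges in distribution is meagre. In particular, $\sqrt m\,(T_m-\theta(P))$ has no limit distribution at generic $P\in\mathcal P$.*

When $\gamma_1>2$, every law in $\mathcal P$ satisfies the hypotheses of Theorem 3 of Syuhada et al. (2022). Thus that theorem does not hold as stated. Replacing its estimators, its variance or its normal limit cannot repair it.

**Remark 2.** The rate in Corollary 1 is exactly the boundary. The empirical estimator $\hat\theta_m$ has error $O_P(m^{-1/2})$ throughout $\mathcal P$, by Lemma 4 below. Let $\kappa_m\to\infty$ arbitrarily slowly, and add independent $N(0,\kappa_m^2/m)$ noise to $\hat\theta_m$. The result is asymptotically normal at rate $\sqrt m/\kappa_m$ for every $P\in\mathcal P$. Note also that Theorem 1 does not exclude conservative intervals whose coverage oscillates.

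## 5. The Bias of DTVaR Estimators

In this section, $B_m$ is any sequence with $1<B_m\le m$ and $B_m\to\infty$. It is the factor by which the mean squared error may exceed $1/m$.

**Theorem 2.** *Let $T_m$ be any sequence of estimators. At generic $P\in\mathcal P$, the bound $E(T_m-\theta)^2=O(B_m/m)$ implies*
$$\limsup_{m\to\infty}\sqrt{m\log B_m}\;|ET_m-\theta|\ \ge\ \frac\pi2\,L(P).\tag{6}$$

### 5.1. A Bias-Corrected Estimator

Let $H=\mathbf 1_{[0,\infty)}$. Let $N_{ij}$ be the rank of $X_i$ for $j=1,2$, and the rank of $Y_i$ for $j=3,4$. Put
$$x_{ij}=\frac{N_{ij}-m\tau_j}{\sigma_j\sqrt m},\qquad I_i=H(x_{i1})-H(x_{i2}),\qquad J_i=H(x_{i3})-H(x_{i4}).$$
Up to one boundary rank in each margin, the estimator (10) of Syuhada et al. (2022) is
$$\hat\theta_m=\frac1{m\hat p}\sum_{i=1}^mX_iI_iJ_i,\qquad \hat p=\frac1m\sum_{i=1}^mI_iJ_i.\tag{7}$$
Our correction uses a nearly optimal band-limited approximation of $H$.

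**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is a real even $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ such that*
$$G(x)=\frac12+\frac1\pi\int_0^1\varphi(\xi)\frac{\sin\xi x}{\xi}\,d\xi\quad\text{satisfies}\quad\int_{\mathbb R}|G-H|\le\frac\pi2+\varepsilon.$$

Fix such $\varepsilon$ and $\varphi$. Put $\Omega=\sqrt{(1-\varepsilon)\log B_m}$ and $b=m^{\varepsilon/8}$, and define
$$K(x)=\frac12+\frac1\pi\int_0^\Omega\varphi(\xi/\Omega)\,e^{\xi^2/2}\,\frac{\sin\xi x}{\xi}\,d\xi,\qquad \Delta(x)=\{K(x)-H(x)\}\mathbf 1(|x|\le b).\tag{8}$$
The factor $e^{\xi^2/2}$ compensates for the nearly Gaussian fluctuation of the ranks. The corrected estimator is
$$\tilde\theta_m=\hat\theta_m+\frac1{m\hat p}\sum_{i=1}^m(X_i-\hat\theta_m)w_i,\tag{9}$$
where
$$w_i=\{\Delta(x_{i1})-\Delta(x_{i2})\}J_i+I_i\{\Delta(x_{i3})-\Delta(x_{i4})\}.$$
Both estimators are set to zero if $\hat p=0$. Neither requires knowledge of $\eta$ or of the margins.

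### 5.2. Sharpness of the Lower Bound

Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** *Let $(T_m,A,\bar G)$ be either $(\hat\theta_m,1,\Phi)$ or $(\tilde\theta_m,B_m^{(1-\varepsilon)/2},G(\Omega\,\cdot))$. Uniformly over the laws in $\mathcal P$ with given margins, $E(T_m-\theta)^2=O(A^2/m)$ and*
$$\sqrt m\,(ET_m-\theta)=\sum_{j=1}^4\int_{-2b}^{2b}\Gamma_j(t)\{H(t)-\bar G(t)\}\,dt+O(m^{-\varepsilon/4}).\tag{10}$$

**Theorem 3.** *(i) At every $P\in\mathcal P$, we have $E(\tilde\theta_m-\theta)^2=O(B_m^{1-\varepsilon}/m)$ and*
$$\limsup_{m\to\infty}\sqrt{m\log B_m}\;|E\tilde\theta_m-\theta|\le\frac{\pi/2+\varepsilon}{\sqrt{1-\varepsilon}}\,L(P).$$
*Hence the constant $\pi/2$ in (6) is best possible.*

*(ii) At every $P\in\mathcal P$,*
$$\limsup_{m\to\infty}\sqrt m\;|E\hat\theta_m-\theta|\le\sqrt{2/\pi}\;L(P),$$
*with equality at generic $P$.*

**Example 1.** Take $B_m=m$, so that only a bounded mean squared error is required. In the limit-superior sense above, the empirical estimator has generic bias $\sqrt{2/\pi}\,L/\sqrt m$, while the optimal value is $\pi L/(2\sqrt{m\log m})$. The available improvement is therefore the factor $\sqrt{8\pi^{-3}\log m}$. This factor is the same for all levels, contraction parameters and margins allowed in Section 2.

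## 6. Conclusions

We have studied DTVaR with positive contraction parameters and levels of at least $0.8$, for Pareto-type margins and copula densities between $1-\eta$ and $1+\eta$. No estimator has a root-$m$ limit law throughout this model, and no interval of length $O_P(m^{-1/2})$ has exact positive asymptotic coverage throughout it. The same is then true of every larger model. We have also found the exact trade-off between bias and mean squared error when the latter may exceed $1/m$ by a diverging factor of at most $m$.

These results do not rule out normal approximations under a smoothness assumption on the copula, such as an FGM model. They show that some restriction beyond a bounded density is necessary. The sharp bias constant remains open for zero contraction, and for unbounded copula densities, where the corners of $D$ may contribute.

## Appendix A

**Proof for Lemma 1.** Put $\varrho=m^{-1/3}$ and $S_j=[\tau_j-\varrho,\tau_j+\varrho]$. Let $\mathcal U=[0,1]\setminus(S_1\cup S_2)$ and $\mathcal V=[0,1]\setminus(S_3\cup S_4)$.

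On $\mathcal U\times\mathcal V$, form $\tilde c$ from $c^\circ-1$ by subtracting its row and column averages over this set and adding its overall average. Set $\tilde c=0$ elsewhere. Each average is $O(\varrho)$, because $c^\circ-1$ has zero integral along full rows and columns. By construction, $\tilde c$ also has zero row and column integrals.

Let $g_j(w)=\psi_j'(\sqrt m(w-\tau_j)/\sigma_j)$ for $|w-\tau_j|\le\varrho/2$. On the rest of $S_j$, let $g_j$ be the constant that makes $\int g_j=0$, and let $g_j=0$ off $S_j$. Next, put
$$\zeta_1=\zeta_2=1\ \text{ on }[\delta,\delta_1]\cap\mathcal V,\qquad \zeta_j=(-1)^j\operatorname{sgn}(Q-\theta(P^\circ))\ \text{ on }[\alpha,\alpha_1]\cap\mathcal U\quad(j=3,4).$$
On $[0,1/2]$, let $\zeta_j$ be the constant that makes $\int\zeta_j=0$, and let it vanish elsewhere. Then $|g_j|\le1$ and $|\zeta_j|\le1$. Define
$$c_0(u,v)=1+\tilde c(u,v)+\lambda\eta\sum_{j=1,2}g_j(u)\zeta_j(v)+\lambda\eta\sum_{j=3,4}\zeta_j(u)g_j(v).$$
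The five nonconstant terms live on disjoint sets and have zero row and column integrals. Hence, for large $m$, $c_0$ is a copula density satisfying (i). In particular, $p$ and $\theta$ change by $O(\varrho)$ from $P^\circ$ to $P_0$. Substitution in (4) gives (ii), since $\varrho\sqrt m/(2\sigma_j)\ge m^{1/6}$.

For (iii), we keep $U$, $V$ and $D$ as defined under $P_0$, and write $\theta_0=\theta(P_0)$. The vector $R^{-1}Z$ is uniformly bounded by Lemma 2, whose proof is independent of this one. We have
$$P_h(W_j>\tau_j)=1-\tau_j+\sigma_jh_j/\sqrt m,$$
and $W_j$ has density $1+O(|h|/\sqrt m)$ under $P_h$. Its $\tau_j$-quantile is therefore $\tau_j+\sigma_jh_j/\sqrt m+O(|h|^2/m)$.

Let $D_h$ be the rectangle with these edges. Since $Z$ is constant on $D$, we have $E_h[(X-\theta_0)\mathbf 1_D]=0$. Thus
$$\theta(P_h)-\theta_0=\frac{E_h[(X-\theta_0)(\mathbf 1_{D_h}-\mathbf 1_D)]}{P_h(D_h)}=\frac{E_0[(X-\theta_0)(\mathbf 1_{D_h}-\mathbf 1_D)]}{P_0(D)}+O\Big(\frac{|h|^2}m\Big).$$
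Up to sets of area $O(|h|^2/m)$, the difference of the indicators consists of four signed strips. In each strip write $c_0=1+(c_0-1)$, and use that $Q$ is locally Lipschitz. This gives
$$\sqrt m\{\theta(P_h)-\theta_0\}=\sum_j\Big\{\ell_jh_j+\int_0^{h_j}\Gamma_j(t)\,dt\Big\}+O\Big(\varrho|h|+\frac{|h|^2}{\sqrt m}\Big),$$
where $\ell_j$ is the right side of (4) at $P^\circ$ with $c-1$ replaced by $1$. Now (5) follows from (ii). □

**Proof for Lemma 2.** Since $c\ge1-\eta$, the variance of any function of $(U,V)$ is at least $1-\eta$ times its variance under independence. Under independence, $R$ is a fixed positive definite matrix. This proves the first assertion.

For $j=1,2$, let $e_j(u)=\mathbf 1(u>\tau_j)/\sigma_j$. Put
$$\kappa=\sqrt{\frac{1-\alpha}{\alpha}}\le\frac12,\qquad r=R_{12}=\sqrt{\frac{\alpha(1-\alpha_1)}{\alpha_1(1-\alpha)}}.$$
Then $\int e_1=\kappa$ and $\int e_2=\kappa r$. As $\sigma_2<\sigma_1$, we also have $\int(e_1-e_2)^+=(\alpha_1-\alpha)/\sigma_1\le\kappa(1-r^2)$. Hence
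$$\|e_1-e_2\|_1\le2\kappa(1-r^2)-\kappa(1-r)\le3\kappa(1-r).$$

Let $g=k_1e_1+k_2e_2$ and $s^2=\operatorname{Var}g(U)$. If $k_1k_2\ge0$, then $s^2\ge|k_1|+|k_2|$ and $\|g\|_1\le\kappa(|k_1|+|k_2|)$. If $k_1k_2<0$ and $n=\min(|k_1|,|k_2|)$, then
$$s^2=(k_1+k_2)^2+2(1-r)|k_1k_2|\ge|k_1+k_2|+2(1-r)n,$$
$$\|g\|_1\le\kappa|k_1+k_2|+3\kappa(1-r)n.$$
In both cases $\|g\|_1\le\frac34s^2$, and $s\ge1$ when $k_1+k_2$ is odd. The Cauchy–Schwarz inequality also gives $\|g\|_1^2\le(1-\alpha)(s^2+\|g\|_1^2)$, so $\|g\|_1\le s/2$.

The same bounds hold for the function $\tilde g(v)$ built from $k_3,k_4$, with variance $\tilde s^2$. For odd $k$ we may assume, by symmetry, that $s\ge1$. Since $|\operatorname{Cov}(g(U),\tilde g(V))|\le\|g\|_1\|\tilde g\|_1$,
$$k^\top Rk\ge s^2+\tilde s^2-\min\big(\tfrac12s\tilde s,\ \tfrac34s\tilde s^2\big).$$
If $s\le4/3$, the right side is at least $s^2\ge1$. Otherwise it is at least $\frac{15}{16}s^2>1$. □

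**Proof for Theorem 1.** We proceed in three steps.

**Step 1: three preliminary facts.** First, DTVaR can be shifted by an exact amount. For small $t$, put
$$dP'=\Big\{1+\frac{t\,(X-\theta(P))\mathbf 1_D}{\mathrm{DCTV}(P)}\Big\}dP.\tag{A1}$$
This moves mass only within $D$. It preserves $p$ and the four quantiles, and so $\theta(P')=\theta(P)+t$.

Second, let $\mathcal N$ be the set of atoms of the endpoints of all the $C_m$. It is countable, and it does not depend on $P$, because the laws in $\mathcal P$ are mutually absolutely continuous. The map $P\mapsto P\{\theta(P)\in C_m\}$ is continuous wherever $\theta(P)\notin\mathcal N$.

Third, by Lemma 2 there is a constant $\nu$ with $e^\top R^{-1}e\le2\nu$ on $\mathcal P$ whenever $\|e\|_\infty\le1$. Given positive integers $k$ and $M$, let
$$\mathcal I_i=[\,i(4M^2+1),\ i(4M^2+1)+1\,],\qquad 0\le i<k.$$
There is $\epsilon=\epsilon(k,M)>0$ such that every entire function $g$ satisfies
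$$|g(z)|\le2\exp(\nu|z|^2)\text{ on }\mathbb C\ \text{ and }\ |g|\le2\epsilon\text{ on some }\mathcal I_i\quad\Longrightarrow\quad|g(0)|\le1/k.\tag{A2}$$
Otherwise, Montel's theorem would produce a nonzero entire function vanishing on an interval.

**Step 2: a countable cover.** For positive integers $k,M,n$ and rational $q\in[4/k,1]$, let $\mathcal F$ be the set of $P$ such that, for all $m\ge n$,
$$\min_jL_j(P)\ge\frac1M,\qquad P\{\sqrt m|C_m|>M\}\le\frac1k,\qquad |P\{\theta(P)\in C_m\}-q|\le\epsilon(k,M).\tag{A3}$$
These sets cover the set in the theorem, so it suffices to show that each is nowhere dense. Suppose that the closure of $\mathcal F$ contains an open ball $\mathcal B$. The first two conditions in (A3) then hold throughout $\mathcal B$. The third holds at all $P\in\mathcal B$ with $\theta(P)\notin\mathcal N$.

**Step 3: a staircase.** Choose $P^\circ\in\mathcal B$ satisfying (2) with $\lambda\ge1/2$, and take $\ell$ from Lemma 1. Choose $e\in\mathbb R^4$ and $j$ such that $\ell^\top e=0$ and $e_j=\|e\|_\infty=1$. Let $\psi_j$ have slope zero on the intervals $\mathcal I_i$ and slope one elsewhere. Let the other three functions vanish.

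By (5), there are numbers $t_i$ with $t_{i+1}-t_i\ge2M$ such that
$$\theta(P_{se})=\theta(P_0)+t_i/\sqrt m+O(m^{-3/4}),\qquad s\in\mathcal I_i.$$
Pick $\vartheta_i\notin\mathcal N$ within $m^{-3/4}$ of $\theta(P_0)+t_i/\sqrt m$, and put $g_i(s)=P_{se}\{\vartheta_i\in C_m\}-q$.

For $s\in\mathcal I_i$, apply (A1) to $P_{se}$. We obtain a law $P'$ with $\theta(P')=\vartheta_i$ and $dP'/dP_{se}=1+O(m^{-3/4})$, uniformly in $s$. By Remark 1, $P'\in\mathcal B$ for large $m$. The Hellinger distance between the two laws of the whole sample is $O(m^{-1/4})$. Hence $|g_i|\le2\epsilon$ on $\mathcal I_i$ for large $m$.

Let $Z^{(l)}$ be the value of $Z$ at the $l$th observation. Then $g_i$ extends to the polynomial
$$g_i(z)=E_0\Big[\mathbf 1(\vartheta_i\in C_m)\prod_{l=1}^m\big(1+zm^{-1/2}e^\top R^{-1}Z^{(l)}\big)\Big]-q.$$
By Cauchy–Schwarz, $|g_i(z)|\le(1+2\nu|z|^2/m)^{m/2}+1\le2\exp(\nu|z|^2)$. Thus (A2) gives $P_0\{\vartheta_i\in C_m\}\ge3/k$ for every $i$.

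For large $m$, an interval of length at most $M/\sqrt m$ contains at most one $\vartheta_i$. Since $P_0\in\mathcal B$,
$$3\le\sum_{i=0}^{k-1}P_0\{\vartheta_i\in C_m\}\le1+kP_0\{\sqrt m|C_m|>M\}\le2,$$
a contradiction. □

**Proof for Corollary 1.** Let $\xi$ be an independent standard exponential variable, and take $C_m=[T_m-\xi\hat s_m,T_m+\xi\hat s_m]$. Its coverage is $E\exp(-|T_m-\theta|/\hat s_m)$. This has a positive limit whenever $(T_m-\theta)/\hat s_m$ converges in distribution, so Theorem 1 applies. □

**Proof for Theorem 2.** We proceed in four steps.

**Step 1: a countable cover.** For positive integers $n$ and $M$, let $\mathcal F$ be the set of $P$ such that, for all $m\ge n$,
$$mE(T_m-\theta)^2\le nB_m,\qquad \sqrt{m\log B_m}\,|ET_m-\theta|\le\Big(1-\frac1M\Big)\frac\pi2L(P).\tag{A4}$$
The mean squared error is lower semicontinuous in $P$. Along convergent sequences on which it is bounded, $ET_m$ converges by uniform integrability. Hence $\mathcal F$ is closed. These sets cover all laws at which the theorem fails, so it suffices to show that $\mathcal F$ contains no ball.

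Suppose it contains an open ball $\mathcal B$. Choose $P^\circ\in\mathcal B$ and $\lambda$ as in (2), and $\epsilon>0$, so that $\lambda/(1+3\epsilon)>1-1/M$. Below, $C$ denotes constants that do not depend on $m$.

**Step 2: triangular waves.** Put $N=\lceil\log B_m\rceil$ and $\omega=(1+3\epsilon)\sqrt N$. Apply Lemma 1 with every $\psi_j$ equal to
$$\psi(x)=\frac{\pi}{2\omega}-\operatorname{dist}\Big(x,\frac{2\pi}\omega\mathbb Z\Big).$$
For large $m$, all $P_h$ with $|h|\le(\log m)^2$ lie in $\mathcal B$. Consider the polynomial
$$\Theta(h)=\sqrt m\{E_hT_m-\theta(P_0)\}-\ell^\top h+\lambda L(P^\circ)\psi(0).$$
By (5), on this range of $h$,
$$\Theta(h)=\lambda\sum_jL_j(P^\circ)\psi(h_j)+\sqrt m\{E_hT_m-\theta(P_h)\}+O(m^{-1/4}).$$
In particular, $\Theta$ is bounded there.

Let $\Lambda_+=(2\pi/\omega)\mathbb Z^4$ and $\Lambda_-=\Lambda_++(\pi/\omega)(1,1,1,1)$. On $\Lambda_\pm$, the first term equals $\pm\lambda\pi L(P^\circ)/(2\omega)$. By (A4) and the continuity of $L$, there is $c_1>0$ such that, for large $m$,
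$$\pm\Theta(h)\ge c_1/\sqrt N,\qquad h\in\Lambda_\pm,\quad|h|\le(\log m)^2.\tag{A5}$$

**Step 3: derivative bounds.** Let $y^\top R^{-1}y=1$. Then $|y|\le2$, since $R$ has trace four. Write $dP_{h+ty}=(1+tm^{-1/2}s)\,dP_h$, where
$$s=\frac{y^\top R^{-1}Z}{1+m^{-1/2}h^\top R^{-1}Z}.$$
We have $E_hs=0$ and, for large $m$, $E_hs^2\le(1+\epsilon)^2$.

For $r\ge1$, let $\mathcal E_r$ be the $r$th elementary symmetric polynomial in the $m$ sample values of $s$. It is centered, with variance $\binom mr(E_hs^2)^r$. Moreover,
$$\partial_y^rE_hT_m=r!\,m^{-r/2}E_h[T_m\mathcal E_r].$$
By Cauchy–Schwarz, (A4) and the boundedness of $\Theta$,
$$|\partial_y^r\Theta(h)|\le C\sqrt{B_m\,r!}\,(1+\epsilon)^r,\qquad r\ge0,\quad|h|\le(\log m)^2.$$

Fix a smooth compactly supported probability density $\chi_0$ on $\mathbb R^4$ with $\int|\nabla\chi_0|\le\epsilon/2$. Let $\chi$ be its $N$-fold convolution. It is supported in a ball of radius $O(\log m)$, and $\|\partial_y^r\chi\|_1\le\epsilon^r$ for $r\le N$. Put $\Psi=\chi\Theta$. Leibniz's rule, $B_m\le e^N$ and Stirling's formula give
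$$\|\partial_y^N\Psi\|_1\le C\sqrt{B_mN!}\,(1+2\epsilon)^N\le CN^{1/4}\big\{(1+2\epsilon)\sqrt N\big\}^N.$$
For $k\neq0$, take $y=Rk/\sqrt{k^\top Rk}$ and integrate by parts $N$ times in $\widehat\Psi(\xi)=\int\Psi(h)e^{-\mathrm i\xi^\top h}dh$. We obtain
$$|\widehat\Psi(\omega k)|\le CN^{1/4}\Big(\frac{1+2\epsilon}{1+3\epsilon}\Big)^N(k^\top Rk)^{-N/2}.\tag{A6}$$

**Step 4: Poisson summation.** Applying Poisson's formula to both lattices gives
$$\Big(\frac{2\pi}\omega\Big)^4\Big\{\sum_{h\in\Lambda_+}\Psi(h)-\sum_{h\in\Lambda_-}\Psi(h)\Big\}=2\sum_{k\text{ odd}}\widehat\Psi(\omega k).\tag{A7}$$
As $\omega\to\infty$, the Riemann sums of the translates of $\chi_0$ tend uniformly to one. The same holds for $\chi$, which is an average of such translates. By (A5), the left side of (A7) is therefore at least $c_1/\sqrt N$ for large $m$.

By Lemma 2, for $N\ge5$,
$$\sum_{k\text{ odd}}(k^\top Rk)^{-N/2}\le\sum_{k\neq0}(k^\top Rk)^{-5/2}\le C.$$
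By (A6), the right side of (A7) is then exponentially small in $N$. Since $N\to\infty$, this is a contradiction. □

**Proof for Lemma 3.** We use the following classical fact (see Vaaler 1985): there is a real entire function of exponential type $\pi$ whose $L^1(\mathbb R)$ distance from $\operatorname{sgn}x$ equals one. Rescaling gives a real entire function $G_0$ of type one with $\|G_0-H\|_1=\pi/2$.

Choose a real Schwartz function $g$ with spectrum in $[-1,1]$, $g(0)=1$ and $\int g\ne0$. Put $G_1(x)=\int_{-\infty}^xg\big/\int g$. Then $G_0-G_1$ is integrable and of type at most one. By the Paley–Wiener theorem, its spectrum lies in $[-1,1]$, so all its derivatives are bounded.

For $t>0$, put $F_t(x)=G_1(x)+\{G_0(x)-G_1(x)\}g(tx)$. Its derivative is a Schwartz function with integral one and spectrum in $[-1-t,1+t]$. By dominated convergence, $\|F_t-G_0\|_1\to0$ as $t\to0$. For small $t$, take
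$$G(x)=\tfrac12\big\{1+F_t(x/(1+2t))-F_t(-x/(1+2t))\big\}.$$
Then $\|G-H\|_1\le(1+2t)\|F_t-H\|_1\le\pi/2+\varepsilon$. The Fourier transform $\varphi$ of $G'$ has the required properties, by Fourier inversion. □

**Proof for Lemma 4.** We treat $\hat\theta_m$ as the case $K=H$ of (9). In both cases $A\le m^{(1-\varepsilon)/2}$.

**Step 1: the weights.** For the corrected estimator, $K'$ is even and has Fourier transform $\varphi(\xi/\Omega)e^{\xi^2/2}$. Since $\varphi$ has compact support in $(-1,1)$, each fixed derivative of this transform has $L^1$ norm $O(e^{\Omega^2/2})=O(A)$. Also $\int K'=1$ and $K(0)=1/2$. Hence, for every $n$,
$$|K(x)-H(x)|\le C_nA(1+|x|)^{-n}.$$
This bound is trivial when $K=H$. It gives $\sup|H+\Delta-K|=O(m^{-2})$. Since the ranks form a permutation, it also gives the deterministic bounds
$$\max_i|w_i|=O(A),\qquad\frac1m\sum_i|w_i|=O(A/\sqrt m).\tag{A8}$$

**Step 2: linearization.** Let $\bar X$ be the order statistic of rank $\lceil m(1+\alpha_1)/2\rceil$ among the $X_i$. For large $m$, every observation with $I_iJ_i\ne0$ or $w_i\ne0$ has $X_i\le\bar X$. We have $P(\bar X>x)\le2^m\{1-F_X(x)\}^{m(1-\alpha_1)/2}$. As $X$ has a Pareto-type tail, every fixed moment of $\bar X$ is bounded for large $m$.

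Write $W_{ij}$ for the value of $W_j$ at observation $i$. The indicators $H(x_{ij})$ and $\mathbf 1(W_{ij}>\tau_j)$ differ for at most $|\#\{i:W_{ij}\le\tau_j\}-m\tau_j|+1$ indices $i$. Put
$$M_0=\frac1m\sum_i(X_i-\theta)I_iJ_i,\qquad M=M_0+\frac1m\sum_i(X_i-\theta)w_i.$$
Hoeffding's and Hölder's inequalities now show that $\hat p-p$ and $M_0$ are $O(m^{-1/2})$ in every fixed $L^q$, and that $P(\hat p<p/2)$ is exponentially small. By (A8), $M$ is $O(A/\sqrt m)$ in $L^4$.

On $\{\hat p<p/2\}$, $|T_m|$ is at most $\bar X$ times a fixed power of $m$, so this event is negligible. On its complement,
$$T_m-\theta=\frac M{\hat p}-\frac{M_0}{\hat p^2}\cdot\frac1m\sum_iw_i.$$
Consequently,
$$\|T_m-\theta-M/p\|_{L^2}=O(A/m).\tag{A9}$$
This proves the bound on the mean squared error.

**Step 3: localization.** By exchangeability and (1),
$$EM=E[(X_1-\theta)(I_1J_1+w_1-\mathbf 1_D)],$$
where $D$ refers to the first observation. Put $z_j=\sqrt m(W_{1j}-\tau_j)/\sigma_j$. Given $(U_1,V_1)$, the variable $N_{1j}-1$ is binomial with parameters $m-1$ and $W_{1j}$. Thus $\max_j|x_{1j}-z_j|\le b$, except with a conditional probability that is uniformly smaller than every power of $1/m$. By Steps 1 and 2, the exceptional event is negligible. Off this event there are three cases.

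- If all $|z_j|>2b$, then $I_1J_1+w_1-\mathbf 1_D=0$.
- The region where two of the $|z_j|$ are at most $2b$ has area $O(b^2/m)$. It contributes $O(Ab^2/m)=O(m^{-1/2-\varepsilon/4})$.
- If only $|z_j|\le2b$, then $I_1J_1+w_1-\mathbf 1_D$ equals $(-1)^j\{H(z_j)-(H+\Delta)(x_{1j})\}$ times the indicator that the other coordinate lies in its quantile window.

**Step 4: the expected weight.** Let $|z_j|\le2b$. Conditionally on $(U_1,V_1)$, the variable $x_{1j}$ has mean $z_j+O(m^{-1/2})$ and variance $1+O(b/\sqrt m)$. Expanding the logarithm of the binomial characteristic function gives, for $0\le\xi\le\sqrt{\log m}$,
$$E[e^{\mathrm i\xi x_{1j}}\mid U_1,V_1]=e^{\mathrm i\xi z_j-\xi^2/2}\Big\{1+O\Big(\frac{\xi+b\xi^2+\xi^3}{\sqrt m}\Big)\Big\}.$$
The factor $e^{-\xi^2/2}$ cancels the exponential factor in (8). Therefore
$$E[K(x_{1j})\mid U_1,V_1]=\bar G(z_j)+O(b\log m/\sqrt m).$$
For $K=H$, the same formula follows from the Berry–Esseen theorem.

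Now integrate over the four strips, which have width $O(b/\sqrt m)$. For $j=1,2$, replace $Q(u)$ by $Q(\tau_j)$. Since $Q$ is locally Lipschitz and $\bar G$ is bounded, these approximations and the reinsertion of the corners cost $O(b^2\log m/m)=O(m^{-1/2-\varepsilon/4})$.

Finally, write $c=1+(c-1)$. The constant term integrates to zero, because $H-\bar G$ is odd almost everywhere. The remaining term is $p/\sqrt m$ times the sum in (10). Together with (A9), this proves (10). □

**Proof for Theorem 3.** The upper bounds follow from Lemma 4, the inequalities $|\Gamma_j|\le L_j$, and
$$\int|H(t)-G(\Omega t)|\,dt\le\frac{\pi/2+\varepsilon}{\Omega},\qquad\int|H-\Phi|=\sqrt{2/\pi}.$$

It remains to prove generic equality in (ii). For positive integers $n$ and $M$, consider the set of $P$ such that, for all $m\ge n$,
$$mE(\hat\theta_m-\theta)^2\le n,\qquad\sqrt m\,|E\hat\theta_m-\theta|\le(1-1/M)\sqrt{2/\pi}\,L(P).$$
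These sets cover the laws at which equality fails, and they are closed as in the proof for Theorem 2.

Suppose that one contains an open ball. Choose $P^\circ$ in this ball satisfying (2) with $\lambda>1-1/M$, and apply Lemma 1 with $\psi_j(t)=|t|$. The laws $P_0$ have fixed margins, and $2b\le m^{1/6}$ for large $m$. Thus Lemma 1(ii) and (10) give
$$\sqrt m\{E_0\hat\theta_m-\theta(P_0)\}\longrightarrow\lambda L(P^\circ)\int\operatorname{sgn}(t)\{H(t)-\Phi(t)\}\,dt=\lambda\sqrt{2/\pi}\,L(P^\circ).$$
This is a contradiction, since $P_0$ eventually lies in the ball and $L(P_0)\to L(P^\circ)$. □

## References

Bartl, Daniel, and Stephan Eckstein. 2024. Optimal nonparametric estimation of the expected shortfall risk. *arXiv* arXiv:2405.00357.

Bhattacharyya, Anil. 1946. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8: 1–14.

Brahim, Brahimi, Benatia Fatah, and Yahia Djabrane. 2018. Copula conditional tail expectation for multivariate financial risks. *Arab Journal of Mathematical Sciences* 24: 82–100.

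Brazauskas, Vytaras, Bruce L. Jones, Madan L. Puri, and Ričardas Zitikis. 2008. Estimating conditional tail expectation with actuarial applications in view. *Journal of Statistical Planning and Inference* 138: 3590–604.

Cai, T. Tony, and Mark G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39: 1012–41.

Derumigny, Alexis, and Johannes Schmidt-Hieber. 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51: 1510–33.

Doss, Hani, and Jayaram Sethuraman. 1989. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics* 17: 440–42.

Fang, Zheng, and Andres Santos. 2019. Inference on directionally differentiable functions. *Review of Economic Studies* 86: 377–412.

Fermanian, Jean-David, Dragan Radulović, and Marten Wegkamp. 2004. Weak convergence of empirical copula processes. *Bernoulli* 10: 847–60.

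Freedman, David A. 1965. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36: 454–56.

Hirano, Keisuke, and Jack R. Porter. 2012. Impossibility results for nondifferentiable functionals. *Econometrica* 80: 1769–90.

Jadhav, Deepak, T. V. Ramanathan, and Uttara Naik-Nimbalkar. 2013. Modified expected shortfall: A new robust coherent risk measure. *Journal of Risk* 16: 69–83.

Josaphat, Bony Parulian, and Khreshna Syuhada. 2021. Dependent conditional value-at-risk for aggregate risk models. *Heliyon* 7: e07492.

Lepski, Oleg, Arkadi Nemirovski, and Vladimir Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113: 221–53.

Luedtke, Alexander R., and Mark J. van der Laan. 2016. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44: 713–42.

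Pu, Tong, Yifei Zhang, and Yiying Zhang. 2024. On joint marginal expected shortfall and associated contribution risk measures. *arXiv* arXiv:2405.07549.

Segers, Johan. 2012. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18: 764–82.

Stefanski, Leonard A. 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics-Theory and Methods* 18: 4335–58.

Syuhada, Khreshna, Oki Neswan, and Bony Parulian Josaphat. 2022. Estimating copula-based extension of tail value-at-risk and its application in insurance claim. *Risks* 10: 113.

Vaaler, Jeffrey D. 1985. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society* 12: 183–216.

Van der Vaart, Aad. 1991. On differentiable functionals. *Annals of Statistics* 19: 178–204.
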